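\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\FT}{\mathcal{F}_\Theta}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\vv}{\mathfrak{v}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\cd}{\stackrel{\mathcal{D}}{\longrightarrow}}
\DeclareMathOperator{\spn}{span}

\title{A characterisation of the families of distributions\\ with parameter-free tests of fit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

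\begin{abstract}
In this paper, we determine the regular parametric families for which tests of fit based on the probability integral transform have critical values that do not depend on the unknown parameter. Invariance under a group of transformations is sufficient, by an argument going back to David and Johnson (1948). We prove the converse for any number of efficiently estimated parameters: the limit null distribution of the empirical process is parameter-free only if the family is generated by a Lie group. Unless some quantile is known in advance, a monotone transformation of the data then gives a location family, a location-scale family or a three-parameter M\"obius family. In particular, there are at most three parameters. With $p$ parameters, the conclusion already follows from the joint limit distribution of $p$ explicit $L^2$-type statistics, the first of which is the statistic of Ebner, Liebenberg and Visagie. We also give a necessary and sufficient condition for general asymptotically linear estimators. It shows that no such estimator removes the shape parameter of the gamma, beta, Student or Lomax family from the limit process. An extension to multivariate distributions is included.
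\end{abstract}

\section{Introduction}\label{sec:intro}

In this paper, we ask for which families of distributions one table of critical values serves for all values of the unknown parameter. Let $X_1,\ldots,X_n$ be independent and identically distributed random variables with distribution function $F$, and consider the composite hypothesis
\begin{equation*}
H_0:\;F\in\FT=\{F_\theta:\,\theta\in\Theta\},
\end{equation*}
where $\Theta\subset\R^p$ is open and connected. The standard procedure is to compute an estimator $\widehat\theta_n\in\Theta$ and to apply a test of uniformity to $\widehat U_j=F_{\widehat\theta_n}(X_j)$, $j=1,\ldots,n$. The Kolmogorov-Smirnov and Cram\'er-von Mises statistics, for instance, are functionals of
\begin{equation*}
\widehat\alpha_n(t)=\frac1{\sqrt n}\sum_{j=1}^n\left(\mathbf 1\{\widehat U_j\le t\}-t\right),\quad 0\le t\le1.
\end{equation*}
The same is true of the statistic of Ebner, Liebenberg and Visagie \cite{ELV},
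\begin{equation*}
T_n=\int_0^1\widehat Z_n(t)^2\dd t,\qquad \widehat Z_n(t)=\frac1{\sqrt n}\sum_{j=1}^n\kappa_t(\widehat U_j),\qquad \kappa_t(u)=(2u-1)\mathbf 1\{u\ge t\}-t(1-t).
\end{equation*}
We call a null distribution \emph{parameter-free} if it is the same for all $\theta\in\Theta$.

David and Johnson \cite{DJ} showed that the distribution of the $\widehat U_j$ is parameter-free for location-scale families and equivariant estimators. Their argument applies to any group of increasing transformations, and it underlies most of the tables in \cite{DS}. For the asymptotic theory of $\widehat\alpha_n$, see \cite{Dar,Tyu,Suk,Dur73}. A shape parameter usually enters the limit distribution, so that one has to use a parametric bootstrap or to replace $\widehat\alpha_n$ by another process, see \cite{Khm}. There are exceptions, however. It is observed in \cite{ELV} that $T_n$ has fixed critical values for the Pareto family, although the parameter of this family is a shape parameter, and further examples are given in \cite{Mar,MM}. This raises the question of finding all such families. For a scalar parameter the question goes back to Darling \cite{Dar}. In that case the equivalence of a) and d) in Theorem \ref{thm:main} below reduces to a first order differential equation and is essentially his. For several parameters, the results known to us give sufficient conditions only. Conditions for a model to be invariant under a Lie group are studied in \cite{Bri}, without reference to tests of fit.

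For univariate families we make the following assumptions.
\begin{enumerate}
\item[(A1)] There is an open interval $\X$ on which each $F_\theta$ is concentrated and has a density $f_\theta$, and $(x,\theta)\mapsto f_\theta(x)$ is positive and continuous on $\X\times\Theta$.
\item[(A2)] The map $\theta\mapsto\sqrt{f_\theta}\in L^2$ is continuously differentiable, with derivative $\frac12\dot\ell_\theta\sqrt{f_\theta}$, and the Fisher information $\mathcal I(\theta)=\int\dot\ell_\theta\dot\ell_\theta^\top f_\theta$ is non-singular.
\end{enumerate}
The estimator is \emph{efficient} if $\sqrt n(\widehat\theta_n-\theta)=\mathcal I(\theta)^{-1}n^{-1/2}\sum_j\dot\ell_\theta(X_j)+o_{\PP}(1)$ under each $F_\theta$, as is the case for the maximum likelihood estimator under the usual conditions.

We call $\FT$ a \emph{transformation family} if $F_\theta=G\circ\gamma_\theta$, where $G$ is a fixed distribution function and $\theta\mapsto\gamma_\theta$ is a local $C^1$-diffeomorphism from $\Theta$ into a connected $p$-dimensional Lie group of increasing homeomorphisms of $\X$, acting continuously. A point $x\in\X$ is a \emph{known quantile} if $F_\theta(x)$ does not depend on $\theta$. Three groups of transformations of $\R$ will appear:
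\begin{equation*}
\G_1=\{y\mapsto\mu+y\},\qquad \G_2=\{y\mapsto\mu+\sigma y\},\qquad
\G_3=\left\{y\mapsto\mu+\int_0^y\frac{1-|a|^2}{|e^{it}-a|^2}\dd t\right\},
\end{equation*}
where $\mu\in\R$, $\sigma>0$, and $a\in\mathbb C$ with $|a|<1$. The group $\G_3$ consists of the lifts to $\R$ of the orientation preserving M\"obius transformations of the unit circle.

Finally, let $\mathcal K$ be the covariance operator of the simple hypothesis case in \cite{ELV}, that is, the integral operator with kernel $\int_0^1\kappa_s(u)\kappa_t(u)\dd u$. Its iterates define the statistics
\begin{equation*}
T_{n,k}=\int_0^1\widehat Z_n(t)\,(\mathcal K^{k-1}\widehat Z_n)(t)\dd t,\quad k\ge1,
\end{equation*}
so that $T_{n,1}=T_n$. Our main result is the following characterisation.

\begin{theorem}\label{thm:main}
Assume \textup{(A1)} and \textup{(A2)}, and let $\widehat\theta_n$ be efficient. The following statements are equivalent.
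\begin{enumerate}
\item[a)] The limit null distribution of $\widehat\alpha_n$ is parameter-free.
\item[b)] The limit null distribution of $(T_{n,1},\ldots,T_{n,p})$ is parameter-free.
\item[c)] $\FT$ is a transformation family.
\end{enumerate}
If there is no known quantile, they are also equivalent to the following statement.
\begin{enumerate}
\item[d)] We have $p\le3$ and $F_\theta=G\circ m_\theta\circ\tau$, where $G$ is a distribution function, $\tau:\X\to\R$ is an increasing $C^1$-diffeomorphism, and $\theta\mapsto m_\theta$ is a local $C^1$-diffeomorphism into $\G_p$.
\end{enumerate}
\end{theorem}

If $\theta\mapsto\gamma_\theta$ is a bijection onto the group and the estimator is equivariant, the argument of \cite{DJ} shows that the distribution of $(\widehat U_1,\ldots,\widehat U_n)$ is parameter-free for every $n$. Outside the class of transformation families, the opposite extreme occurs.

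\begin{corollary}\label{cor:finite}
Under the assumptions of Theorem \ref{thm:main}, suppose that $\FT$ is not a transformation family, as is the case whenever $p\ge4$ and there is no known quantile. Then the null distribution of $(T_{n,1},\ldots,T_{n,p})$ depends on $\theta$ for all large $n$. Moreover, there are $\theta,\theta'\in\Theta$ such that the total variation distance between the distributions of $(\widehat U_1,\ldots,\widehat U_n)$ under $F_\theta$ and $F_{\theta'}$ tends to $1$.
\end{corollary}

The main step is to show that a parameter-free limit forces the integrated score functions to form a Lie algebra of vector fields on $(0,1)$. This is the classical Maurer-Cartan argument, except that (A2) provides no second derivatives. The list in d) then comes from Lie's classification of finite-dimensional algebras of vector fields on the line, see \cite{Lie} and Section 4.1 of \cite{Ghy}.

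We proceed as follows. In Section \ref{sec:limit} we derive the limit null distributions and show that finitely many statistics detect any dependence on the parameter. Section \ref{sec:eff} contains the proofs of Theorem \ref{thm:main} and Corollary \ref{cor:finite}. Estimators that are not efficient are treated in Section \ref{sec:gen}, and multivariate distributions in Section \ref{sec:multi}. Section \ref{sec:concl} lists some open problems.

\section{Limit null distributions}\label{sec:limit}

In this section, we work in the Hilbert space $\HH=L^2(0,1)$ with scalar product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$, and we write $\HH_0$ for the subspace of functions with integral zero. Scalar products with vector valued functions are taken componentwise. Put $U_j=F_\theta(X_j)$ and
\begin{equation*}
s_\theta=\dot\ell_\theta\circ F_\theta^{-1}\in\HH_0^p,\qquad g_\theta(u)=\int_0^us_\theta(t)\dd t,
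\end{equation*}
and let $V_\theta\subset\HH_0$ be the $p$-dimensional \emph{score space} spanned by the components of $s_\theta$.

By (A2), $\theta\mapsto f_\theta$ is continuously differentiable in $L^1$. Hence $\theta\mapsto F_\theta$ is continuously differentiable in the supremum norm, with
\begin{equation}\label{eq:dF}
\nabla_\theta F_\theta(x)=g_\theta(F_\theta(x)).
\end{equation}
Since $g_\theta$ is uniformly continuous, it follows that $g_{\theta'}\to g_\theta$ uniformly as $\theta'\to\theta$. The norms of the components of $s_{\theta'}$ also converge, because $\mathcal I$ is continuous. Thus $s_{\theta'}\to s_\theta$ weakly and with convergent norms, and $\theta\mapsto s_\theta$ is continuous in $\HH^p$.

We consider estimators which, under each $F_\theta$, satisfy
\begin{equation}\label{eq:AL}
\sqrt n(\widehat\theta_n-\theta)=\frac1{\sqrt n}\sum_{j=1}^n\psi_\theta(U_j)+o_{\PP}(1),\qquad\int_0^1\psi_\theta s_\theta^\top\dd u=\Id,
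\end{equation}
with a continuous map $\theta\mapsto\psi_\theta\in\HH_0^p$. The second condition is the usual regularity condition for an asymptotically linear estimator, see \cite{BKRW}. Let $W_\theta$ be the span of the components of $\psi_\theta$, and define operators on $\HH_0$ by
\begin{equation*}
\Pi_\theta h=h-\langle h,s_\theta\rangle^\top\psi_\theta,\qquad C_\theta=\Pi_\theta^*\Pi_\theta,\qquad D_\theta=\Id-C_\theta.
\end{equation*}
The operator $D_\theta$ is symmetric and continuous in $\theta$. Its range lies in $V_\theta+W_\theta$, so its rank is at most $2p$. For an efficient estimator, $\psi_\theta=\mathcal I(\theta)^{-1}s_\theta$ and $D_\theta$ is the orthogonal projection onto $V_\theta$.

We recall Durbin's expansion \cite{Dur73} in this notation. Let $\alpha_n$ be the empirical process of $U_1,\ldots,U_n$, and put $\phi_n=F_\theta\circ F_{\widehat\theta_n}^{-1}$. Then $\widehat\alpha_n(t)=\alpha_n(\phi_n(t))+\sqrt n(\phi_n(t)-t)$. By \eqref{eq:dF} we have, uniformly in $t$,
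\begin{equation*}
t-\phi_n(t)=(\widehat\theta_n-\theta)^\top g_\theta(\phi_n(t))+o_{\PP}(n^{-1/2}).
\end{equation*}
Write $\chi_t=\mathbf 1_{(0,t]}-t$, so that $g_\theta(t)=\langle\chi_t,s_\theta\rangle$. The asymptotic equicontinuity of $\alpha_n$ gives, again uniformly,
\begin{equation*}
\widehat\alpha_n(t)=\frac1{\sqrt n}\sum_{j=1}^n(\Pi_\theta\chi_t)(U_j)+o_{\PP}(1).
\end{equation*}
Integration by parts yields $\widehat Z_n(t)=-(2t-1)\widehat\alpha_n(t-)-2\int_t^1\widehat\alpha_n(u)\dd u$. Hence $\widehat Z_n$ has the same expansion with $\kappa_t$ in place of $\chi_t$.

Define $A:\HH_0\to\HH$ by $Ah(t)=\langle h,\kappa_t\rangle=\int_t^1(2u-1)h(u)\dd u$. This is an injective Hilbert-Schmidt operator with $AA^*=\mathcal K$. Let $e_1,e_2,\ldots$ be an orthonormal basis of $\HH_0$ with $A^*Ae_j=\lambda_je_j$, where $\lambda_j>0$ and $\sum_j\lambda_j<\infty$. Then $\kappa_t=\sum_j\sqrt{\lambda_j}\varphi_j(t)e_j$, where the $\varphi_j=Ae_j/\sqrt{\lambda_j}$ are orthonormal eigenfunctions of $\mathcal K$. Donsker's theorem and the continuous mapping theorem now give the following result.

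\begin{theorem}\label{thm:limit}
Assume \textup{(A1)}, \textup{(A2)} and \eqref{eq:AL}. Under $F_\theta$, the following holds as $n\to\infty$.
\begin{enumerate}
\item[a)] $\widehat\alpha_n$ converges weakly to a centred Gaussian process with covariance kernel $\langle\chi_s,C_\theta\chi_t\rangle$.
\item[b)] For each $m$, $(T_{n,k})_{k\le m}\cd\big(\sum_j\lambda_j^k\xi_j^2\big)_{k\le m}$, where $(\xi_j)$ is a centred Gaussian sequence with $\E\xi_i\xi_j=\langle e_i,C_\theta e_j\rangle$.
\end{enumerate}
\end{theorem}

The functions $\chi_t$ span a dense subspace of $\HH_0$. Therefore the limit in a) is parameter-free if, and only if, $C_\theta$ is constant. To draw the same conclusion from b), we need some information on the eigenvalues $\lambda_j$. Numerical values of the five largest are given in \cite{EJM}.

\begin{lemma}\label{lem:simple}
The eigenvalues $\lambda_1,\lambda_2,\ldots$ are distinct.
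\end{lemma}

\begin{proof}
Let $A^*Ah=\lambda h$ with $h\in\HH_0$, and put $y(u)=\int_0^uAh(t)\dd t$. The eigenvalue equation reads $\lambda h(u)=(2u-1)y(u)-c$, where the constant $c$ depends linearly on $h$. If $\lambda$ were a multiple eigenvalue, there would be an eigenfunction $h\ne0$ with $c=0$. We have $y''=-(2u-1)h$ and $y(0)=y'(1)=0$. In the variable $x=2u-1$, and with $\omega=1/(2\sqrt\lambda)$, we obtain
\begin{equation*}
y''+\omega^2x^2y=0,\qquad y(-1)=y'(1)=0,\qquad\int_{-1}^1xy(x)\dd x=0,
\end{equation*}
where the last condition expresses $h\in\HH_0$.

The odd part of $y$ solves the same differential equation, and so it equals $b\sqrt xJ_{1/4}(\omega x^2/2)$ for $x>0$ and some constant $b$. The last condition becomes $b\int_0^{\omega/2}z^{1/4}J_{1/4}(z)\dd z=0$. The Mehler-Sonine formula, see 10.9.12 in \cite{NIST}, states that
\begin{equation*}
z^{1/4}J_{1/4}(z)=c_0\int_1^\infty\frac{\sin(zt)}{(t^2-1)^{3/4}}\dd t,\quad z>0,
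\end{equation*}
with a constant $c_0>0$. The integral converges absolutely, and therefore
\begin{equation*}
\int_0^{\omega/2}z^{1/4}J_{1/4}(z)\dd z=c_0\int_1^\infty\frac{1-\cos(\omega t/2)}{t(t^2-1)^{3/4}}\dd t>0.
\end{equation*}
Thus $b=0$ and $y$ is even. It follows that $y(1)=y'(1)=0$, so that $y=0$ and $h=0$, a contradiction.
\end{proof}

The proof of the next theorem starts from the formula for a finite rank perturbation of a Fredholm determinant, which was used for a single statistic in \cite{Dar,Suk}.

\begin{theorem}\label{thm:hear}
In the setting of Theorem \ref{thm:limit}, suppose that every $D_\theta$ has rank at most $m$. If the limit null distribution of $(T_{n,1},\ldots,T_{n,m})$ is parameter-free, then $C_\theta$ does not depend on $\theta$.
\end{theorem}

\begin{proof}
Write $D_{ij}=\langle e_i,D_\theta e_j\rangle$. For a finite set $S$ of indices let $d_S(\theta)=\det(D_{ij})_{i,j\in S}$, with $d_\emptyset=1$. These minors vanish if $|S|>m$. Let $\beta_j$ be the norm of the projection of $e_j$ onto the range of $D_\theta$. Then $|D_{ij}|\le\|D_\theta\|\beta_i\beta_j$ and $\sum_j\beta_j^2\le m$, which implies $\sum_S|d_S(\theta)|<\infty$.

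For $z\in(0,\infty)^m$ put
\begin{equation*}
a_j(z)=\prod_{i=1}^m(1+z_i\lambda_j)-1,\qquad x_j(z)=\frac{a_j(z)}{1+a_j(z)}=1-\prod_{i=1}^m\frac1{1+z_i\lambda_j}.
\end{equation*}
The sum $\sum_ja_j\xi_j^2$ is a linear combination of the $m$ limits in Theorem \ref{thm:limit} b), so its distribution is parameter-free. The formula for the Laplace transform of a Gaussian quadratic form, applied to finite sections and followed by a passage to the limit, gives
\begin{equation*}
\Big(\E\exp\Big(-\frac12\sum_ja_j\xi_j^2\Big)\Big)^{-2}=\det\big(\Id+\mathrm{diag}(a_j)C_\theta\big)=\prod_j(1+a_j)\sum_{|S|\le m}(-1)^{|S|}d_S(\theta)\prod_{j\in S}x_j.
\end{equation*}
Fix $\theta,\theta'$ and set $c_S=(-1)^{|S|}(d_S(\theta)-d_S(\theta'))$. We have shown that
\begin{equation}\label{eq:zero}
\sum_{|S|\le m}c_S\prod_{j\in S}x_j(z)=0,\quad z\in(0,\infty)^m.
\end{equation}
On compact subsets of the connected open set $(\mathbb C\setminus\{-1/\lambda_j:j\ge1\})^m$, the functions $x_j$ are bounded uniformly in $j$. By analyticity, \eqref{eq:zero} holds on this set.

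Suppose that some $c_S$ is not zero, and choose such a set $S_0=\{j_1,\ldots,j_q\}$ of maximal size. Note that $1\le q\le m$. Put $z_i=0$ for $i>q$, multiply \eqref{eq:zero} by $\prod_{i\le q}(1+z_i\lambda_{j_i})$, and let $z_i\to-1/\lambda_{j_i}$ for $i\le q$. By Lemma \ref{lem:simple}, the $x_j$ with $j\notin S_0$ remain uniformly bounded, while
\begin{equation*}
(1+z_i\lambda_{j_i})\,x_{j_i}(z)\longrightarrow-\prod_{l\le q,\;l\ne i}\Big(1-\frac{\lambda_{j_i}}{\lambda_{j_l}}\Big)^{-1}\ne0.
\end{equation*}
By dominated convergence, only terms with $S\supset S_0$ contribute to the limit. By maximality, the only such term is the one with $S=S_0$. Hence $c_{S_0}=0$, a contradiction.

All principal minors of $D_\theta$ are therefore constant. Those of orders one and two show that every $D_{ij}^2$ is constant. Since $D_{ij}$ is continuous and $\Theta$ is connected, $D_{ij}$ is constant as well.
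\end{proof}

The proof uses no property of $T_n$ beyond Theorem \ref{thm:limit} and Lemma \ref{lem:simple}. It applies equally to the Cram\'er-von Mises statistic and its iterates, for which $\lambda_j=(\pi j)^{-2}$.

\section{Testing with efficient estimators}\label{sec:eff}

For an efficient estimator, Section \ref{sec:limit} reduces the problem to finding the families with constant score space. Assume (A1) and (A2), and suppose that $V_\theta$ does not depend on $\theta$. Fix $\theta_0\in\Theta$, write $g=(g_1,\ldots,g_p)^\top$ for $g_{\theta_0}$, and let $\g=\spn(g_1,\ldots,g_p)$. Then $g_\theta=M(\theta)g$ with an invertible matrix $M(\theta)$. We regard the elements of $\g$ as vector fields on $(0,1)$ and define, almost everywhere,
\begin{equation*}
[v,w]=vw'-v'w.
\end{equation*}

The matrix $M(\theta)$ is merely continuous, and we remove it by a change of parameter. Given $\theta_1\in\Theta$, choose $u\in(0,1)^p$ such that the matrix $\Gamma(u)$ with rows $g(u_1)^\top,\ldots,g(u_p)^\top$ is invertible. This is possible because the $g_a$ are linearly independent. Put $x_k=F_{\theta_1}^{-1}(u_k)$. By \eqref{eq:dF}, the map $y(\theta)=(F_\theta(x_k))_{k\le p}$ has Jacobian matrix $\Gamma(y)M(\theta)^\top$, so it is a $C^1$ chart near $\theta_1$. In this chart, the function $H_x(y)=F_{\theta(y)}(x)$ satisfies
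\begin{equation}\label{eq:chart}
\nabla H_x(y)^\top=g(H_x(y))^\top\Gamma(y)^{-1},\quad x\in\X.
\end{equation}
With $L_v=\sum_{k=1}^pv(y_k)\,\partial/\partial y_k$, this is the same as
\begin{equation}\label{eq:Lv}
L_vH_x=v(H_x),\quad v\in\g,\;x\in\X.
\end{equation}

\begin{lemma}\label{lem:bracket}
If $V_\theta$ is constant and $v,w\in\g$, then $[v,w]$ agrees almost everywhere with an element of $\g$.
\end{lemma}

\begin{proof}
Choose finite Borel versions of $v'$ and $w'$. Fix $x$, write $H=H_x$, and let $\Omega$ be the open subset of the chart on which $g(H)\ne0$. By \eqref{eq:chart}, $\nabla H\ne0$ on $\Omega$, so that $H$ is locally one of the coordinates of a $C^1$ coordinate system. Since $g$ belongs to the Sobolev space $W^{1,2}(0,1)$, it follows that $g(H)\in W^{1,2}_{\mathrm{loc}}(\Omega)$ and that the chain rule holds almost everywhere. The entries of $\Gamma(y)^{-1}$ are continuous and belong to $W^{1,2}_{\mathrm{loc}}$. Hence \eqref{eq:chart} shows that $H\in W^{2,2}_{\mathrm{loc}}(\Omega)$.

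We now compute $L_vL_wH-L_wL_vH$ in two ways. By \eqref{eq:Lv} it equals $[v,w](H)$. By the symmetry of weak second derivatives it equals $\sum_k[v,w](y_k)\,\partial H/\partial y_k$. Inserting \eqref{eq:chart}, we obtain
\begin{equation}\label{eq:MC}
[v,w](H_x(y))=g(H_x(y))^\top c(y),\qquad c(y)=\Gamma(y)^{-1}\big([v,w](y_k)\big)_{k\le p},
\end{equation}
for almost every $y\in\Omega$. Outside $\Omega$ both sides vanish. The vector $c(y)$ does not depend on $x$. By Fubini's theorem there is one $y$ for which \eqref{eq:MC} holds for almost every $x$. Since $x\mapsto H_x(y)$ is a $C^1$-diffeomorphism onto $(0,1)$, we conclude that $[v,w]=g^\top c(y)$ almost everywhere.
\end{proof}

The groups $\G_1,\G_2,\G_3$ are generated by the flows of the vector fields in
\begin{equation*}
\g_1=\spn(1),\qquad\g_2=\spn(1,y),\qquad\g_3=\spn(1,\cos y,\sin y).
\end{equation*}
The next lemma is Lie's theorem \cite{Lie}. We include a proof, since we need it globally and for vector fields that are not smooth.

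\begin{lemma}\label{lem:Lie}
Let $\vv$ be a $k$-dimensional space of locally absolutely continuous functions without a common zero on an open interval $J$. Suppose that, for all $v,w\in\vv$, the function $[v,w]$ agrees almost everywhere with an element of $\vv$. Then $k\le3$, and there is an increasing $C^1$-diffeomorphism $h$ of $J$ onto an open interval such that $\vv=\{(w\circ h)/h':\,w\in\g_k\}$.
\end{lemma}

\begin{proof}
Suppose that $e\in\vv$ is positive on an open subinterval. On this subinterval put $h=\int\mathrm{d}u/e(u)$ and $\tilde v=(v/e)\circ h^{-1}$. The map $v\mapsto\tilde v$ preserves brackets, and $\tilde e=1$. Since $[1,\tilde v]=\tilde v'$, the image $\tilde\vv$ is closed under differentiation. It is therefore the solution space of a linear differential equation with constant coefficients, of order $\dim\tilde\vv$. In particular, its elements are analytic. Subintervals of this kind cover $J$. Hence an element of $\vv$ that vanishes near one point vanishes on $J$, and $\dim\tilde\vv=k$. It also follows that the Jacobi identity holds, so that $\vv$ is a Lie algebra.

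Fix a point of $J$, and measure orders of vanishing at this point in such a local coordinate. By the existence and uniqueness theorem, $\vv$ has a basis $w_0,\ldots,w_{k-1}$ in which $w_i$ has order exactly $i$, and no non-zero element has order $k$ or more. For $i\ne j$, the bracket $[w_i,w_j]$ has order exactly $i+j-1$. If $k\ge2$, this gives $2k-4\le k-1$. Thus $k\le3$.

It remains to choose a suitable $e$ without zeros in $J$, which we may then take to be positive. For $k=1$, any generator will do. For $k=2$, let $e$ span $[\vv,\vv]$. At every point it is a non-zero multiple of $[w_0,w_1]$, so it has no zeros. For this choice all derivatives $\tilde v'=[1,\tilde v]$ are constant, which means that $\tilde\vv=\g_2$.

For $k=3$, the three brackets have orders $0$, $1$ and $2$, so $[\vv,\vv]=\vv$. The only three-dimensional real Lie algebras with this property are $\mathfrak{so}(3)$ and $\mathfrak{sl}(2,\R)$. The elements vanishing at a given point form a two-dimensional subalgebra, which excludes $\mathfrak{so}(3)$. Hence there is an $e\in\vv$ such that $v\mapsto[e,v]$ has the eigenvalues $0,\pm i$. This element lies in no two-dimensional subalgebra, for otherwise all three eigenvalues would be real. It therefore has no zeros. For this choice, differentiation on $\tilde\vv$ has the eigenvalues $0,\pm i$, which means that $\tilde\vv=\g_3$.
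\end{proof}

We now pass from the Lie algebra to the family itself. The vector fields need not be Lipschitz continuous at their zeros, so the uniqueness of their flows requires an argument.

\begin{theorem}\label{thm:group}
Assume \textup{(A1)} and \textup{(A2)}. Then $V_\theta$ is constant if, and only if, $\FT$ is a transformation family. If this holds and there is no known quantile, then statement d) of Theorem \ref{thm:main} holds.
\end{theorem}

\begin{proof}
Let $F_\theta=G\circ\gamma_\theta$ be a transformation family, and fix $\theta_1$. For group elements $\eta$ close to the identity, the equation $\gamma_{\theta(\eta)}=\eta\gamma_{\theta_1}$ defines a $C^1$ change of parameter near $\theta_1$. The function $F_{\theta(\eta)}\circ F_{\theta_1}^{-1}=G\circ\eta\circ G^{-1}$ does not depend on $\theta_1$. By \eqref{eq:dF}, its derivatives with respect to $\eta$ at the identity span the same space as the components of $g_{\theta_1}$. Hence $V_{\theta_1}$ does not depend on $\theta_1$.

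Conversely, let $V_\theta$ be constant, and put $O=\{u\in(0,1):g(u)\ne0\}$. By Lemmas \ref{lem:bracket} and \ref{lem:Lie}, each component $J$ of $O$ carries a coordinate $h_J$ in which the restriction of $\g$ to $J$ becomes $\g_{k(J)}$, where $k(J)\le3$. All elements of $\g$ vanish outside $O$, so $\g$ is a Lie algebra.

\emph{Step 1: local flows.} Fix $\theta_1$ and use the chart $y$ constructed above. Each $y_k$ lies in a component $J_k$ of $O$. In the coordinates $h_{J_k}(y_k)$ the vector fields $L_v$ are smooth, and $v\mapsto L_v$ is a linear isomorphism from $\g$ onto each tangent space. Let $\theta^v$ be the parameter reached from $\theta_1$ by following $L_v$ for unit time. By the inverse function theorem, $v\mapsto\theta^v$ is a $C^1$-diffeomorphism from a small ball around $0$ in $\g$ onto a neighbourhood of $\theta_1$. For $v$ in this ball and $|t|\le1$, put $\phi_t=F_{\theta^{tv}}\circ F_{\theta_1}^{-1}$. These maps are $C^1$-diffeomorphisms of $(0,1)$, and \eqref{eq:Lv} gives
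\begin{equation}\label{eq:flow}
\frac{\partial}{\partial t}\phi_t(u)=v(\phi_t(u)),\qquad\phi_0(u)=u.
\end{equation}

\emph{Step 2: the zeros of $v$ are fixed.} Let $v(u)\ne0$. As long as the trajectory of $u$ has not met a zero of $v$, we have $\int_u^{\phi_t(u)}\mathrm{d}r/v(r)=t$, and the same holds for nearby starting points. Differentiation with respect to $u$ yields
\begin{equation*}
v(\phi_t(u))=\phi_t'(u)\,v(u)=\frac{f_{\theta^{tv}}(x)}{f_{\theta_1}(x)}\,v(u),\qquad x=F_{\theta_1}^{-1}(u).
\end{equation*}
By (A1), the right hand side is bounded away from zero for $|t|\le1$. The trajectory therefore never meets a zero. On each component of $\{v\ne0\}$, the map $\phi_t$ thus acts as the translation by $t$ in the coordinate $\int\mathrm{d}r/v(r)$. Since $t$ may have either sign, this coordinate has range $\R$, and the component is mapped onto itself. Being a bijection, $\phi_t$ also maps $\{v=0\}$ onto itself. By \eqref{eq:flow}, it fixes this set pointwise.

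It follows that $\phi_t$ is the identity outside $O$ and maps each $J$ onto itself. In the coordinate $h_J$ it is the flow of the element of $\g_{k(J)}$ that corresponds to $v$. Taking this element to be a small non-zero constant shows that $h_J(J)=\R$.

\emph{Step 3: the group.} The Lie algebra of $\G_k$ is $\g_k$ with the bracket $-[\cdot,\cdot]$. Let $\widetilde\G$ be the simply connected Lie group with Lie algebra $(\g,-[\cdot,\cdot])$. Each restriction map $\g\to\g_{k(J)}$ integrates to a homomorphism $\pi_J:\widetilde\G\to\G_{k(J)}$. Let $\eta\in\widetilde\G$ act on $J$ as $h_J^{-1}\circ\pi_J(\eta)\circ h_J$, and as the identity outside $O$. This is an action by increasing bijections of $(0,1)$. It is continuous in $\eta$ at each point, and hence jointly continuous by monotonicity. Its kernel is a closed subgroup with trivial Lie algebra, and so is discrete. The quotient $\G$ is a connected $p$-dimensional Lie group of homeomorphisms of $(0,1)$.

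By Steps 1 and 2, $F_{\theta^v}=\exp(v)\circ F_{\theta_1}$ for all small $v$. Since $\theta_1$ was arbitrary and $\Theta$ is connected, $\eta_\theta=F_\theta\circ F_{\theta_0}^{-1}$ belongs to $\G$ for every $\theta$. The identity $\eta_{\theta^v}=\exp(v)\eta_{\theta_1}$ shows that $\theta\mapsto\eta_\theta$ is a local $C^1$-diffeomorphism. Thus $\FT$ is a transformation family, with $G=F_{\theta_0}$ and $\gamma_\theta=F_{\theta_0}^{-1}\circ\eta_\theta\circ F_{\theta_0}$.

If $u\in(0,1)\setminus O$, then $\eta_\theta(u)=u$ for all $\theta$, so $F_{\theta_0}^{-1}(u)$ is a known quantile. If there is no known quantile, then $J=(0,1)$ is the only component and $p=k(J)\le3$. In this case d) holds with $G=h_J^{-1}$, $m_\theta=h_J\circ\eta_\theta\circ h_J^{-1}$ and $\tau=h_J\circ F_{\theta_0}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Here $D_\theta$ is the orthogonal projection onto $V_\theta$ and has rank $p$. By Theorems \ref{thm:limit} and \ref{thm:hear}, each of a) and b) holds if, and only if, $V_\theta$ is constant. By Theorem \ref{thm:group}, this is equivalent to c), and it implies d) if there is no known quantile. Finally, d) implies c), with the group $\tau^{-1}\G_p\tau$.
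\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:finite}]
The first assertion holds because b) fails. For the second, choose $\theta,\theta'$ with $V_\theta\ne V_{\theta'}$, and $h\in V_\theta\setminus V_{\theta'}$. Then $C_\theta h=0$ and $\delta=\|C_{\theta'}h\|>0$. Let $h_\varepsilon$ be a finite linear combination of the $\chi_t$ with $\|h_\varepsilon-h\|\le\varepsilon$. The statistic $S_n=n^{-1/2}\sum_jh_\varepsilon(\widehat U_j)$ has a centred normal limit. Its standard deviation is at most $\varepsilon$ under $F_\theta$ and at least $\delta-\varepsilon$ under $F_{\theta'}$. As $\varepsilon\to0$, the limiting probabilities of the event $\{|S_n|\le\sqrt\varepsilon\}$ tend to $1$ and to $0$, respectively.
\end{proof}

The following examples show that all the cases occur.

\begin{example}\label{ex:types}
\begin{enumerate}
\item[a)] The Pareto family $F_\beta(x)=1-x^{-\beta}$, $x>1$, can be written as $F_\beta(x)=G(\log\beta+\log\log x)$ with $G(y)=1-\exp(-e^y)$. It is thus a location family on the scale $\log\log x$. By Theorem \ref{thm:main}, a one-parameter family without a known quantile gives fixed asymptotic critical values for $T_n$ only for this reason.
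\item[b)] The normal, logistic and Cauchy families belong to $\G_2$ with $\tau(x)=x$. The Weibull, lognormal and log-logistic families belong to $\G_2$ with $\tau=\log$.
\item[c)] Let $G$ be the logistic distribution function, and consider the family $\{G\circ m:m\in\G_3\}$ with parameters $\mu$, $\operatorname{Re}a$ and $\operatorname{Im}a$. Since $m(y)-y$ is periodic, the first two parameter derivatives of the log-density are bounded in $y$, locally uniformly in the parameter. The three partial derivatives of $m$ are linearly independent. Hence (A1) and (A2) hold, and we obtain a transformation family with three parameters and no known quantile.
\item[d)] Let $X$ be positive or negative with probability $1/2$ each, and let $|X|$ follow one Weibull law given $X>0$ and another given $X<0$. This family has four parameters and is generated by $\G_2\times\G_2$. It illustrates the role of known quantiles, although its density need not satisfy (A1) at the origin. In general, Step 3 shows that the group acts through $\G_1$, $\G_2$ or $\G_3$ on each interval between known quantiles.
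\end{enumerate}
\end{example}

\section{Testing with general estimators}\label{sec:gen}

In this section, we ask whether a different estimator can remove the parameter from the limit. Some restriction on the estimator is needed. If the parameter is estimated efficiently from half of the sample, the limit is a Brownian bridge for every family, see \cite{Dur76}, but the test then depends on an arbitrary split of the data. We therefore consider the class \eqref{eq:AL}, which contains moment, minimum distance and M-estimators under the usual conditions.

Let $w=(w_1,\ldots,w_p)^\top$ be an orthonormal basis of $W_\theta$, and write $\psi_\theta=Bw$. By \eqref{eq:AL}, the components of $B^\top s_\theta$ form the basis of $V_\theta$ that is dual to $w$. Hence $B^\top s_\theta=w+r$, where $r_1,\ldots,r_p$ are orthogonal to $W_\theta$. Let $P_\theta$ be the orthogonal projection onto $W_\theta$. Then $\Pi_\theta h=(h-P_\theta h)-\langle h,r\rangle^\top w$, and the two terms are orthogonal. This gives
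\begin{equation}\label{eq:C}
C_\theta=\Id-P_\theta+R_\theta,\qquad R_\theta h=\sum_{a=1}^p\langle h,r_a\rangle r_a.
\end{equation}
The operator $R_\theta$ vanishes exactly when $V_\theta=W_\theta$, that is, when the estimator is efficient at $\theta$.

\begin{theorem}\label{thm:gen}
Assume \textup{(A1)}, \textup{(A2)} and \eqref{eq:AL}. The following statements are equivalent.
\begin{enumerate}
\item[a)] The limit null distribution of $\widehat\alpha_n$ is parameter-free.
\item[b)] The limit null distribution of $(T_{n,1},\ldots,T_{n,2p})$ is parameter-free.
\item[c)] Neither $W_\theta$ nor $R_\theta$ depends on $\theta$.
\end{enumerate}
If they hold, then all the score spaces $V_\theta$ lie in one space of dimension at most $2p$. If, in addition, $p=1$ or the estimator is efficient at one value of $\theta$, then $\FT$ is a transformation family.
\end{theorem}

\begin{proof}
By Theorems \ref{thm:limit} and \ref{thm:hear}, each of a) and b) holds if, and only if, $C_\theta$ is constant. The kernel of $C_\theta$ is $W_\theta$, so \eqref{eq:C} shows that this is equivalent to c).

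Assume c), and drop the index from $W_\theta$ and $R_\theta$. The range of $R$ is spanned by $r_1,\ldots,r_p$. Hence each $V_\theta$ lies in the sum of $W$ and this range. If the estimator is efficient at one point, then $R=0$ and $V_\theta=W$ for all $\theta$. If $p=1$, fix a unit vector $w\in W$. The function $r=s_\theta/\langle w,s_\theta\rangle-w$ is continuous in $\theta$ and is determined by $R$ up to its sign, so it is constant. In both cases $V_\theta$ is constant, and Theorem \ref{thm:group} applies.
\end{proof}

The bound on the dimension does not involve the estimator, and it is easily checked.

\begin{example}\label{ex:none}
In each of the following families, $\beta$ is an unknown shape parameter, and $c$ denotes a non-zero constant that may depend on the parameters.
\begin{enumerate}
\item[a)] For the Lomax family $1-(1+x/\sigma)^{-\beta}$, $x>0$, the score for $\log\sigma$ is $\beta-(\beta+1)(1-u)^{1/\beta}$.
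\item[b)] For the gamma family with shape $\beta$ and scale $\sigma$, the score for $\log\sigma$ is $x/\sigma-\beta$. This equals $-\beta+(c+o(1))u^{1/\beta}$ as $u=F_\theta(x)\to0$.
\item[c)] For the beta family with density proportional to $x^{\beta-1}(1-x)^{b-1}$, the score for $b$ is a constant plus $\log(1-x)$, and $\log(1-x)=(c+o(1))u^{1/\beta}$ as $u\to0$.
\item[d)] For Student's family with $\beta$ degrees of freedom and unknown location, the score for the location is $(c+o(1))u^{1/\beta}$ as $u\to0$.
\end{enumerate}
In each case, the scores belonging to different values of $\beta$ are linearly independent. Hence no estimator satisfying \eqref{eq:AL} gives a parameter-free limit process, even if $\beta$ is restricted to an arbitrarily short interval.
\end{example}

For $p=2$, the efficiency assumption in Theorem \ref{thm:main} cannot be dropped.

\begin{example}\label{ex:angle}
Let $E$ be the three-dimensional score space of the family in Example \ref{ex:types} c). The scores identify each tangent space of $\G_3$ with $E$, and we use the resulting metric. Choose a plane $V^0\subset E$ whose integrated scores are not closed under the bracket, and a unit vector $r\in E$ at an angle $\pi/4$ to $V^0$. The first order equation
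\begin{equation*}
2\langle\nabla\Phi,r\rangle^2=\|\nabla\Phi\|^2
\end{equation*}
is given by a non-degenerate quadratic form. By the method of characteristics, it has a smooth solution near the identity whose gradient at the identity is a unit normal of $V^0$. The level surface of $\Phi$ through the identity defines, locally, a two-parameter subfamily. All of its score spaces $V_\theta$ make an angle $\pi/4$ with $r$. By Lemma \ref{lem:bracket} and Theorem \ref{thm:group}, it is not a transformation family.

Take an efficient estimator in the three-parameter family, see Section 2.5 of \cite{BKRW} for its existence, and move it onto the surface along the flow of $r$. By the delta method, the resulting estimator satisfies \eqref{eq:AL} with $W_\theta=W=E\cap r^\perp$. The condition on the angle means that $V_\theta=\{w+\langle w,e_\theta\rangle r:\,w\in W\}$ for a unit vector $e_\theta\in W$. Hence $R_\theta h=\langle h,r\rangle r$ for all $\theta$, and the limit is parameter-free by Theorem \ref{thm:gen}.
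\end{example}

\section{An extension to multivariate distributions}\label{sec:multi}

Let $f_\theta$ now be densities on $\R^d$ that satisfy (A2). In this section $F_\theta$ denotes the Rosenblatt transformation \cite{Ros}, whose $k$th component is the conditional distribution function of the $k$th coordinate given the preceding ones. We assume that $(x,\theta)\mapsto F_\theta(x)$ is of class $C^\infty$ and that each $F_\theta$ is a diffeomorphism of $\R^d$ onto $(0,1)^d$. The quantities $\widehat U_j$, $s_\theta$ and $V_\theta$ are defined as before. As test functions we use the linear span $\mathcal H$ of the products
\begin{equation*}
h(u)=h_1(u_1,\ldots,u_{k-1})\,h_2(u_k),\quad 1\le k\le d,
\end{equation*}
where $h_1$ and $h_2'$ are smooth with compact supports in $(0,1)^{k-1}$ and $(0,1)$, and $h_1=1$ if $k=1$. This space is dense in $L^2((0,1)^d)$.

\begin{theorem}\label{thm:multi}
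Under these assumptions, let $\widehat\theta_n$ be efficient and fix $\theta_0\in\Theta$. The following statements are equivalent.
\begin{enumerate}
\item[a)] For every $h\in\mathcal H$, the limit null distribution of $n^{-1/2}\sum_j\big(h(\widehat U_j)-\int h\big)$ is parameter-free.
\item[b)] $F_\theta=F_{\theta_0}\circ\gamma_\theta$, where $\theta\mapsto\gamma_\theta$ is a local diffeomorphism into a connected $p$-dimensional Lie group of diffeomorphisms of $\R^d$.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $\partial_a=\partial/\partial\theta_a$, and define vector fields on the cube by $v_{\theta,a}=(\partial_aF_\theta)\circ F_\theta^{-1}$. They are triangular, in the sense that the $k$th component depends only on $u_1,\ldots,u_k$. For $h\in\mathcal H$, the first two derivatives of $\theta\mapsto h(F_\theta(x))$ are therefore bounded in $x$, locally uniformly in $\theta$. Differentiating the identity $\int h(F_\theta)f_\theta=\int h$, we obtain
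\begin{equation}\label{eq:div}
\int\nabla h^\top v_{\theta,a}\dd u=-\int h\,s_{\theta,a}\dd u,\quad h\in\mathcal H.
\end{equation}
A Taylor expansion in $\widehat\theta_n$ and \eqref{eq:div} show that the limit in a) is centred normal. Its variance is the squared distance from $h-\int h$ to $V_\theta$. Hence a) holds if, and only if, $V_\theta$ is constant.

By \eqref{eq:div}, the vector field determines the score. Conversely, let $v$ be a smooth triangular field with $\int\nabla h^\top v=0$ for all $h\in\mathcal H$. If its first $k-1$ components vanish, then $\int h_1h_2'v_k=0$ for all admissible $h_1$ and $h_2$, so $v_k=0$. By induction, $v=0$. Thus scores and vector fields are in a linear one-to-one correspondence that does not depend on $\theta$. Consequently, a) holds if, and only if, $\vv_\theta=\spn(v_{\theta,1},\ldots,v_{\theta,p})$ is constant. The first paragraph of the proof of Theorem \ref{thm:group} shows that b) implies this.

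Now suppose that $\vv_\theta=\vv$ for all $\theta$. The symmetry of $\partial_a\partial_bF_\theta$ gives
\begin{equation*}
[v_{\theta,a},v_{\theta,b}]=\partial_bv_{\theta,a}-\partial_av_{\theta,b}\in\vv,
\end{equation*}
so $\vv$ is a Lie algebra. Write $v\in\vv$ as $\sum_ac_a(\theta)v_{\theta,a}$, and let $\theta(t)$ be the integral curve of the smooth field $c$ on $\Theta$ that starts at a given $\theta_1$. Then $F_{\theta(t)}\circ F_{\theta_1}^{-1}$ is the flow of $v$. It is defined on the whole cube for all small $|t|$, so $v$ is complete. By a theorem of Palais \cite{Pal}, a finite-dimensional Lie algebra of complete smooth vector fields is the algebra of generators of an effective smooth action of a connected Lie group. With $\theta^v=\theta(1)$, the map $v\mapsto\theta^v$ is a local diffeomorphism at $0$, and $F_{\theta^v}=\exp(v)\circ F_{\theta_1}$. Statement b) now follows as in Step 3 of the proof of Theorem \ref{thm:group}.
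\end{proof}

For the multivariate normal family, for example, the group consists of the maps $x\mapsto\mu+Lx$, where $L$ is lower triangular with positive diagonal.

\section{Conclusion and Outlook}\label{sec:concl}

For regular families and efficient estimators, group invariance is the only mechanism that makes the estimated empirical process parameter-free. On the real line, and in the absence of known quantiles, it leaves three types of families and at most three parameters. The Pareto family of \cite{ELV} is of the first type. For the common families with a shape parameter in Example \ref{ex:none}, no asymptotically linear estimator helps.

Several questions are not answered here. For $p\ge2$, Theorem \ref{thm:main} uses the joint distribution of $p$ statistics and makes no claim about one statistic alone. It would be interesting to know whether a family must be a transformation family if the exact null distribution of $T_n$ is parameter-free for every $n$. Similarly, Example \ref{ex:angle} concerns limit distributions only. We do not know whether an inefficient estimator satisfying \eqref{eq:AL} can make the exact distribution of $(\widehat U_1,\ldots,\widehat U_n)$ parameter-free outside the class of transformation families, or whether the bound $p\le3$ persists in the setting of Theorem \ref{thm:gen}.

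Finally, (A1) excludes families whose support depends on the parameter, such as the uniform distribution on an unknown interval. There some parameters can be estimated at a rate faster than $\sqrt n$, and a classification would have to treat them separately.

\end{document}
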